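# Expected Residual Minimization for Stochastic Quasivariational Inequalities with Lipschitz Projections: Sharp Worst-Case Rates for Stationary Points

Claude

*Autonomous unpublished manuscript*

We study expected residual minimization for stochastic quasivariational inequalities in $\mathbb R^n$. The projection onto the constraint set is assumed to be locally Lipschitz in the decision, with a constant growing at most linearly in the projected point. The gap function may be nonsmooth and the closed feasible set nonconvex. We first show that stationary points of the sample average approximations are consistent when the random mapping has square-integrable local $C^1$ norms. We then assume that its local $C^{1,\gamma}$ norms have enough moments (more than four always suffice). With $k$ samples, the expected stationarity error on bounded sets is $O(k^{-1/2})$ for $n\le2$, $O(\sqrt{\log k/k})$ for $n=3$, and $O(k^{-1/(n-1)})$ for $n\ge4$. Finally, we show that these rates are attained and that, for $n\ge2$, consistency can fail under every modulus of continuity of the projection weaker than the Lipschitz one.

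## 1. Introduction

Quasivariational inequalities describe equilibria in which the admissible decisions depend on the current state, as in generalized Nash games. Let $S:\mathbb R^n\to2^{\mathbb R^n}$ have closed convex values, let $(\Omega,\mathcal F,P)$ be a complete probability space, and let $F:\mathbb R^n\times\Omega\to\mathbb R^n$. The stochastic quasivariational inequality problem (SQVIP) asks for $x^*\in S(x^*)$ with

$$\langle F(x^*,\omega),y-x^*\rangle\ge0\quad\text{for all }y\in S(x^*),\text{ almost surely.}\tag{1.1}$$

A constant $S$ gives a stochastic variational inequality.

A single point seldom solves (1.1) in almost every scenario. The expected residual minimization (ERM) method of Chen and Fukushima [1] therefore minimizes the mean of a residual function, usually through its sample average approximation (SAA). It was extended to variational inequalities by Luo and Lin [2] and by Chen, Wets and Zhang [3]. Ma and Huang [4] treated (1.1) with the regularized gap function as residual, in the case

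$$S(x)=S+Nx,\qquad F(x,\omega)=M(\omega)x+Q(\omega).\tag{1.2}$$

Assuming second moments of $M$ and $Q$, they proved that optimal solutions and stationary points of the SAA problems accumulate only at their ERM counterparts [4, Theorems 5.1 and 5.3]. Their proof uses differentiability of the gap function and gives no rate.

For other constraint mappings the gap function is in general nonsmooth [5, 6], and it can have concave kinks. The laws of large numbers of Shapiro and Xu [7] then give, in general, only a weak form of stationarity, with the subdifferential inside the expectation. The rates of Davis and Drusvyatskiy [8] and Ruan [9] require weak convexity.

The closest results are due to Tian and Royset. They showed that SAA local minimizers of random Lipschitz functions can converge to nonstationary points [10]. They also proved convergence in the Lipschitz norm, and hence consistency of limiting stationary points, under either a separability or a definability condition [11, Theorem 3.6]. Uniform definability with second moments gives the rate $k^{-1/2}$, whereas under separability convergence can be arbitrarily slow [11, Theorem 3.8 and Proposition 3.9].

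In this paper we replace the first condition in (1.2) by a Lipschitz condition on the projection onto $S(x)$. It weakens the condition commonly used for quasivariational inequalities (see [12]), and its constant need not be small. We also allow nonlinear $F$. Consistency follows by verifying the separability condition of [11]. Our main result is that the exact worst-case rate for stationary points in this class is

$$\rho_n(k)=\begin{cases}k^{-1/2},&n\le2,\\ k^{-1/2}\sqrt{\log(1+k)},&n=3,\\ k^{-1/(n-1)},&n\ge4.\end{cases}\tag{1.3}$$

This holds on a ball when the $C^{1,\gamma}$ norm of $F$ on that ball has a finite moment of order $q>q_n$, where

$$q_n=4\quad(n\le3),\qquad q_n=\frac{2(n-1)}{n-2}\quad(n\ge4).\tag{1.4}$$

For $2<q<q_n$ the worst-case rate is $k^{2/q-1}$. At $q=q_n$ our upper bound has an extra logarithm, which we do not show to be necessary. The dimension $n-1$ appears because the first variation of the gap function is linear along normal rays, and is therefore determined by its values on a hypersurface. For the class (1.2), we also show that finiteness of the ERM objective can replace the moment assumption of [4].

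Section 2 states the assumptions and the results we quote. Section 3 analyzes difference quotients of the gap function, and Section 4 bounds the sampling error in the Lipschitz norm. Section 5 contains the convergence theorems, and Section 6 proves their sharpness.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Fix $\alpha>0$ and a symmetric positive-definite matrix $G$. Put $\|x\|_G^2=\langle x,Gx\rangle$, and let $\mathrm{Proj}_{S,G}$ be the projection onto $S$ in this norm. Balls are closed. For a real function $\phi$ on a set $K$, let

$$[\phi]_K=\sup_{x\ne x'\in K}\frac{|\phi(x)-\phi(x')|}{\|x-x'\|},\qquad \|\phi\|_{\mathrm{Lip}(K)}=\sup_K|\phi|+[\phi]_K,$$

with $\sup\emptyset=0$. For a $C^1$ mapping $U$ on a ball $B$, let $\|U\|_1=\sup_B\|U\|+\sup_B\|U'\|$. For $0<\gamma\le1$, let $\|U\|_{1,\gamma}$ be $\|U\|_1$ plus the $\gamma$-Hölder constant of $U'$ on $B$.

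The feasible set $X=\{x:x\in S(x)\}$ is assumed nonempty. The regularized gap function is

$$f_\alpha(x,\omega)=\max_{y\in S(x)}\Big\{-\langle F(x,\omega),y-x\rangle-\frac\alpha2\|y-x\|_G^2\Big\}.\tag{2.1}$$

On $X$ it is nonnegative and vanishes exactly at the solutions for the scenario $\omega$ [5]. Given independent samples $\omega_1,\omega_2,\dots$ with law $P$, the ERM and SAA problems are

$$\min_{x\in X}\ \Theta(x):=\mathbb Ef_\alpha(x,\omega),\tag{2.2}$$

$$\min_{x\in X}\ \Theta_k(x):=\frac1k\sum_{i=1}^kf_\alpha(x,\omega_i).\tag{2.3}$$

We use two assumptions.

**(A1)** The set $X$ is closed, and for each ball $B$ there is $L_B$ such that

$$\|\mathrm{Proj}_{S(x),G}(v)-\mathrm{Proj}_{S(x'),G}(v)\|\le L_B(1+\|v\|)\|x-x'\|\qquad(x,x'\in X\cap B,\ v\in\mathbb R^n).$$

**(A2)** The mapping $F$ is measurable in $\omega$ and $C^1$ in $x$, and $\mathbb E\|F(\cdot,\omega)\|_1^2<\infty$ on each ball.

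The first quoted result is Mourier's strong law [13, Chapter 7].

**Lemma 2.1.** *Averages of independent copies of a Bochner integrable random element of a separable Banach space converge almost surely in norm to its mean.*

The second combines Dudley's entropy bound with consequences of the bounded differences inequality [14, Chapters 2, 4 and 5].

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_k$ be independent and identically distributed. Let $\mathcal G$ be a class of measurable functions bounded by $b$, with finite covering numbers $\mathcal N(\varepsilon)$ in the uniform norm. Put $Y(\mathcal G)=\sup_{g\in\mathcal G}|k^{-1}\sum_ig(\xi_i)-\mathbb Eg(\xi_1)|$. With an absolute constant $C$, we have $\operatorname{Var}Y(\mathcal G)\le Cb^2/k$ and*

$$\mathbb EY(\mathcal G)\le C\inf_{0<\eta\le b}\Big\{\eta+k^{-1/2}\int_\eta^b\sqrt{\log(2\mathcal N(\varepsilon))}\,d\varepsilon\Big\}.\tag{2.4}$$

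*For $m$ such classes,*

$$\mathbb E\max_{l\le m}Y(\mathcal G_l)\le\max_{l\le m}\mathbb EY(\mathcal G_l)+Cb\sqrt{\log(2m)/k}.\tag{2.5}$$

Let $W(\mu,\mu')$ be the supremum of $\int\phi\,d(\mu-\mu')$ over 1-Lipschitz functions $\phi$. The planar case of the next lemma is the Ajtai–Komlós–Tusnády theorem [15], whose upper bound Talagrand extended to arbitrary laws. Proofs are in [16, Sections 5 and 7].

**Lemma 2.3.** *Let $d\ge3$, let $\mu$ be a probability measure on a cube in $\mathbb R^{d-1}$, and let $\mu_k$ be the empirical measure of $k$ independent samples. Then $\mathbb EW(\mu_k,\mu)\le C\rho_d(k)$. If $\mu$ is uniform, then also $\mathbb EW(\mu_k,\mu)\ge c\rho_d(k)$. The constants $C,c>0$ depend only on the cube.*

## 3. Difference Quotients of $f_\alpha$

We begin with examples of (A1). They follow from standard sensitivity arguments.

**Proposition 3.1.** *Assumption (A1) holds in each of the following cases.*

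(i) *$S(x)=m(x)+A(x)S$, where $S$ is closed and convex, $m$ and $A$ are locally Lipschitz, and each $A(x)$ is invertible.*

(ii) *$S(x)=\{y:Ay\le b(x)\}$, where $b$ is locally Lipschitz.*

(iii) *$S(x)=\{y:c_i(x,y)\le0,\ i=1,\dots,l\}$, where each $c_i$ is $C^2$ and convex in $y$, the sets $S(x)$ are uniformly bounded on bounded subsets of $X$, and the Mangasarian–Fromovitz and parametric constant rank constraint qualifications hold whenever $x\in X$ and $y\in S(x)$.*

*Proof.* In each case $X$ is closed. Let $x,x'\in X\cap B$ and $\delta=\|x-x'\|$.

(i) The projection of $v$ is $m(x)+A(x)z$, where $z$ minimizes $\phi_x(z)=\frac12\|m(x)+A(x)z-v\|_G^2$ on $S$. Since $x\in S(x)$, we have $\|z\|\le C(1+\|v\|)$. Let $z'$ correspond to $x'$. Uniform strong convexity and the two optimality conditions give

$$\|z-z'\|\le C\|\nabla\phi_x(z)-\nabla\phi_{x'}(z)\|\le C(1+\|v\|)\delta,$$

and (A1) follows.

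(ii) By the KKT conditions, the graph of $(b,v)\mapsto\mathrm{Proj}_{\{y:Ay\le b\},G}(v)$ is a finite union of polyhedra. This map is single-valued and has a convex domain. It is therefore piecewise affine and globally Lipschitz.

(iii) The projection problem satisfies the strong second-order sufficient condition. Together with the two constraint qualifications, this makes its solution locally Lipschitz in $(x,v)$ [17]. It remains to check the growth in $v$.

Let $y=\mathrm{Proj}_{S(x),G}(v)$, $t=(1+\|v\|)^{-1}$ and $v_t=y+t(v-y)$. The point $v_t$ lies in a fixed bounded set and projects onto $S(x)$ at $y$. Hence its projection $y'$ onto $S(x')$ satisfies $\|y'-y\|_G\le C\delta$. The point $v'=y'+(v_t-y')/t$ also projects onto $S(x')$ at $y'$, and $v'-v=(t^{-1}-1)(y-y')$. Thus

$$\|\mathrm{Proj}_{S(x'),G}(v)-y\|_G\le\|v-v'\|_G+\|y'-y\|_G\le C\delta/t.\qquad\square$$

We now normalize (2.1). Fix a ball $B$, and set

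$$K=X\cap B,\quad T=(\alpha G)^{1/2},\quad D(x)=T(x-S(x)),\quad U_\omega=T^{-1}F(\cdot,\omega).$$

Then $f_\alpha(x,\omega)=\varphi(x,U_\omega(x))$, where

$$\varphi(x,u)=\max_{w\in D(x)}\big\{\langle u,w\rangle-\tfrac12\|w\|^2\big\}=\tfrac12\|u\|^2-\tfrac12\operatorname{dist}(u,D(x))^2.\tag{3.1}$$

The Euclidean projection of $u$ onto $D(x)$ is $\pi(x,u)=T\big(x-\mathrm{Proj}_{S(x),G}(x-T^{-1}u)\big)$. Under (A1) there is consequently a constant $L$ with

$$0\in D(x),\qquad\|\pi(x,u)-\pi(x',u)\|\le L(1+\|u\|)\|x-x'\|\qquad(x,x'\in K).\tag{3.2}$$

In the rest of this section, $D(x)\subseteq\mathbb R^d$, $x\in K$, is any family of closed convex sets satisfying (3.2), and $\varphi$ is defined by (3.1). Constants $C$ depend only on $n,d,B,L,\gamma$.

We have $\varphi(x,0)=0$, $\nabla_u\varphi=\pi$ and $\|\pi(x,u)\|\le\|u\|$. For $U\in C^1(B;\mathbb R^d)$, put $(\Phi U)(x)=\varphi(x,U(x))$. For distinct $x,x'\in K$, write $\delta=\|x'-x\|$ and $e=(x'-x)/\delta$. Then

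$$\frac{\Phi U(x')-\Phi U(x)}\delta=g_{x,x'}(U(x))+s_{x,x'}(U),\tag{3.3}$$

where

$$g_{x,x'}(u)=\frac{\varphi(x',u)-\varphi(x,u)}\delta,$$

$$s_{x,x'}(U)=\Big\langle\int_0^1\pi\big(x',(1-t)U(x)+tU(x')\big)\,dt,\ \int_0^1U'(x+t(x'-x))e\,dt\Big\rangle.$$

By (3.2),

$$g_{x,x'}(0)=0,\qquad\|\nabla g_{x,x'}(u)\|\le L(1+\|u\|).\tag{3.4}$$

**Lemma 3.2.** *We have $\Phi0=0$. If $\|U\|_1,\|V\|_1\le R$, then*

$$\|\Phi U-\Phi V\|_{\mathrm{Lip}(K)}\le(L+3)(1+R)\|U-V\|_1.$$

*Proof.* The values of $\Phi U$ and $\Phi V$ differ by at most $R\|U-V\|_1$. By (3.4), the first terms on the right of (3.3) differ by at most $L(1+R)\|U-V\|_1$. Both factors in $s_{x,x'}$ are bounded by $R$ and change by at most $\|U-V\|_1$. So the second terms differ by at most $2R\|U-V\|_1$. $\square$

The next lemma shows that $g_{x,x'}$ is almost linear on each normal ray of $D(x)$.

**Lemma 3.3.** *Let $z\in\mathbb R^d$, $w=\pi(x,z)$ and $0\le t\le1$. Then*

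$$\big|g_{x,x'}(w+t(z-w))-t\,g_{x,x'}(z)\big|\le\tfrac12L^2(1+\|z\|)^2\delta.$$

*Proof.* Put $a=z-w$. Since $\pi(x,w+ta)=w$, formula (3.1) gives

$$\psi(t):=\delta\,g_{x,x'}(w+ta)=\max_{b\in D(x')-w}\big\{t\langle a,b\rangle-\tfrac12\|b\|^2\big\}.$$

The expression in braces equals $t(\langle a,b\rangle-\frac12\|b\|^2)-\frac{1-t}2\|b\|^2$. At $t=1$ its maximizer is $b_1=\pi(x',z)-\pi(x,z)$. Therefore

$$t\psi(1)-\tfrac12\|b_1\|^2\le\psi(t)\le t\psi(1).$$

Bound $b_1$ by (3.2) and divide by $\delta$. $\square$

Let $\Sigma=\{z\in\mathbb R^d:\|z\|=2\}$, and fix $z_0\in\Sigma$. For $x\in K$ and $\|u\|\le1$, put $w=\pi(x,u)$ and $p=u-w$. Both vectors have norm at most one. If $p\ne0$, set $\nu=p/\|p\|$ and

$$\ell(w,\nu)=-\langle w,\nu\rangle+\sqrt{\langle w,\nu\rangle^2+4-\|w\|^2}\in[1,3],$$

$$z(x,u)=w+\ell\nu\in\Sigma,\qquad\lambda(x,u)=\|p\|/\ell\in[0,1].$$

Thus $z(x,u)$ is the point where the normal ray through $u$ meets $\Sigma$. If $p=0$, set $z(x,u)=z_0$ and $\lambda(x,u)=0$.

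Let $\mathcal H$ be the class of $4L$-Lipschitz functions on $\Sigma$ bounded by $4L$. On $\mathcal U=\{U:\|U\|_{1,\gamma}\le1\}$, define

$$\Gamma_{x,h}(U)=\lambda(x,U(x))\,h\big(z(x,U(x))\big)\qquad(x\in K,\ h\in\mathcal H).$$

Let $\mathcal G$ consist of all the functions $U\mapsto g_{x,x'}(U(x))$ and $U\mapsto s_{x,x'}(U)$ on $\mathcal U$. These functions are bounded by $C$.

**Theorem 3.4.** *For $0<\varepsilon\le1$, there are sets $\mathcal G_\varepsilon\subseteq\mathcal G$ and $K_\varepsilon\subseteq K$, each with at most $C\varepsilon^{-C}$ elements, with the following property. Every member of $\mathcal G$ is uniformly within $C\varepsilon$ either of a member of $\mathcal G_\varepsilon$ or of some $\Gamma_{y,h}$ with $y\in K_\varepsilon$ and $h\in\mathcal H$.*

*Proof.* All estimates below are uniform in $U\in\mathcal U$.

The formula for $s_{x,x'}(U)$ is $\gamma$-Hölder in $(x,x',e)$. An $\varepsilon^{1/\gamma}$-net of the set of these triples handles all the functions $s_{x,x'}$.

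Next consider $g_{x,x'}(U(x))$ with $\delta\ge\varepsilon$. Its numerator is $C$-Lipschitz in $(x,x')$ and bounded by $C\delta$. The quotient is therefore $C/\varepsilon$-Lipschitz on the set of such pairs, and an $\varepsilon^2$-net of that set suffices. These two nets define $\mathcal G_\varepsilon$.

Finally let $\delta<\varepsilon$. By (3.4), the restriction $h$ of $g_{x,x'}$ to $\Sigma$ belongs to $\mathcal H$. Put $u=U(x)$. If $p\ne0$, apply Lemma 3.3 with $z=z(x,u)$ and $t=\lambda(x,u)$. If $p=0$, apply it with $z=u$ and $t=0$. In both cases,

$$|g_{x,x'}(U(x))-\Gamma_{x,h}(U)|\le\tfrac92L^2\varepsilon.$$

It remains to show that $x\mapsto\Gamma_{x,h}(U)$ is $C$-Lipschitz for each fixed $h\in\mathcal H$, since $K_\varepsilon$ can then be an $\varepsilon$-net of $K$. For $p\ne0$ we have

$$\Gamma_{x,h}(U)=\|p\|\,\tilde h(w,\nu),\qquad\tilde h(w,\nu)=\frac{h(w+\ell(w,\nu)\nu)}{\ell(w,\nu)}.$$

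The function $\tilde h$ is bounded by $C$ and $C$-Lipschitz. For nonzero $p,\bar p$ with directions $\nu,\bar\nu$, we have $\|p\|\|\nu-\bar\nu\|\le2\|p-\bar p\|$. Hence $\|p\|\tilde h(w,\nu)$, extended by zero at $p=0$, is $C$-Lipschitz in $(w,p)$. By (3.2), the pair $(w,p)$ is $C$-Lipschitz in $x$. $\square$

## 4. Properties of Function $\Theta_k-\Theta$

We now estimate

$$\Delta_k(B)=[\Theta_k-\Theta]_{X\cap B}.$$

This is a random variable, because the supremum can be taken over a countable dense set of pairs. The first result uses the separability argument of [11].

**Theorem 4.1.** *Under (A1) and (A2), the functions $\Theta$ and $\Theta_k$ are locally Lipschitz on $X$. Almost surely, $\|\Theta_k-\Theta\|_{\mathrm{Lip}(X\cap B)}\to0$ for every ball $B$.*

*Proof.* The space $C^1(B;\mathbb R^n)$ is separable, and point evaluations generate its Borel sets. So $U_\omega$ is a random element of this space. By Lemma 3.2, $f_\alpha(\cdot,\omega)=\Phi U_\omega$ is a random element of a separable closed subspace of $\mathrm{Lip}(K)$, with norm at most $C(1+\|U_\omega\|_1)^2$. By (A2) it is Bochner integrable, and point evaluations identify its mean as $\Theta$. Apply Lemma 2.1 to the balls of integer radius about the origin. $\square$

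For the rate, we first treat bounded mappings.

**Lemma 4.2.** *Let $D(x)\subseteq\mathbb R^d$ satisfy (3.2), and let $U_1,\dots,U_k$ be independent and identically distributed in $\mathcal U$. Then*

$$\mathbb E\Big[\frac1k\sum_{i=1}^k\Phi U_i-\mathbb E\Phi U_1\Big]_K\le C\rho_d(k),$$

*where $C$ depends only on $n,d,B,L,\gamma$.*

*Proof.* By (3.3), the seminorm is at most $2Y(\mathcal G)$.

*Case $d\ne3$.* For $d\ge2$, the sphere $\Sigma$ is a Lipschitz image of $[0,1]^{d-1}$. The Kolmogorov–Tikhomirov estimate for bounded Lipschitz functions [14, Chapter 5] then bounds the logarithm of the $\varepsilon$-covering number of $\mathcal H$ by $C\varepsilon^{1-d}$. For $d=1$, the set $\Sigma$ has two points. Since $|\Gamma_{y,h}-\Gamma_{y,\bar h}|\le\sup|h-\bar h|$, Theorem 3.4 shows that the covering numbers of $\mathcal G$ satisfy

$$\log\mathcal N(\varepsilon)\le C\big(\varepsilon^{1-d}+\log(2/\varepsilon)\big)\qquad(0<\varepsilon\le1).$$

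For $d\le2$, the integral in (2.4) converges at zero. For $d\ge4$, take $\eta=k^{-1/(d-1)}$ in (2.4), with $b\ge1$. In both cases $\mathbb EY(\mathcal G)\le C\rho_d(k)$.

*Case $d=3$.* Fix $y\in K$, and let $\mathcal G^y=\{\Gamma_{y,h}:h\in\mathcal H\}$. Put $\lambda_i=\lambda(y,U_i(y))$. Using independent auxiliary randomness, let $Z_i=z(y,U_i(y))$ with conditional probability $\lambda_i$, and let $Z_i=z_0$ otherwise. Then

$$\Gamma_{y,h}(U_i)=\mathbb E[h(Z_i)\mid U_i]-(1-\lambda_i)h(z_0).$$

The $Z_i$ are independent with a common law $\mu$ on $\Sigma$. Let $\mu_k$ be their empirical measure. The conditional Jensen inequality gives

$$\mathbb EY(\mathcal G^y)\le4L\,\mathbb EW(\mu_k,\mu)+4Lk^{-1/2}.$$

In spherical coordinates, $\mu$ is the image of a law on $[0,1]^2$ under a fixed Lipschitz map. Thus Lemma 2.3 gives $\mathbb EY(\mathcal G^y)\le C\rho_3(k)$.

Now use Theorem 3.4 with $\varepsilon=1/k$. Apply (2.5) to the classes $\mathcal G^y$, $y\in K_\varepsilon$, together with the singletons from $\mathcal G_\varepsilon$. There are at most $Ck^C$ classes, so

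$$\mathbb EY(\mathcal G)\le C/k+C\rho_3(k)+C\sqrt{\log(1+k)/k}\le C\rho_3(k).\qquad\square$$

Condition (3.2) is preserved when the sets are shrunk about the origin. This permits a dyadic decomposition of the kind used for empirical measures by Fournier and Guillin [18].

**Theorem 4.3.** *Assume (A1) and (A2). Suppose that $\mathbb E\|F(\cdot,\omega)\|_{1,\gamma}^q\le m_q<\infty$ on a ball $B$, for some $0<\gamma\le1$ and $q>2$. Then, for all $k\ge1$,*

$$\mathbb E\Delta_k(B)\le C\begin{cases}\rho_n(k),&q>q_n,\\ \rho_n(k)\log(1+k),&q=q_n,\\ k^{2/q-1},&2<q<q_n.\end{cases}\tag{4.1}$$

*The constant depends only on $n,B,L_B,\alpha,G,\gamma,q,m_q$.*

*Proof.* Let $R(\omega)=\|U_\omega\|_{1,\gamma}$. Put $\Omega_0=\{R\le1\}$ and $\Omega_j=\{2^{j-1}<R\le2^j\}$ for $j\ge1$. Then $p_j=P(\Omega_j)\le C2^{-jq}$. Define

$$\Delta^{(j)}=\Big[\frac1k\sum_{i=1}^k\mathbf1_{\Omega_j}(\omega_i)f_\alpha(\cdot,\omega_i)-\mathbb E\big(\mathbf1_{\Omega_j}(\omega)f_\alpha(\cdot,\omega)\big)\Big]_K,$$

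so that $\Delta_k(B)\le\sum_j\Delta^{(j)}$. On $\Omega_j$, Lemma 3.2 gives $[f_\alpha(\cdot,\omega)]_K\le C4^j$. Hence

$$\mathbb E\Delta^{(j)}\le C4^jp_j.\tag{4.2}$$

The projection of $u$ onto $2^{-j}D(x)$ is $2^{-j}\pi(x,2^ju)$, so this family satisfies (3.2) with the same $L$. If $\Phi_j$ is its associated operator, then $\Phi U=4^j\Phi_j(2^{-j}U)$.

Let $k_j$ be the number of samples in $\Omega_j$. Conditional on which samples fall in $\Omega_j$, Lemma 4.2 applies to $\Phi_j$ and to those samples, scaled by $2^{-j}$. Put $\beta(t)=t\rho_n(t)$ and $\beta(0)=0$. This function is increasing and concave, so

$$\mathbb E\Delta^{(j)}\le\frac{C4^j}k\big(\mathbb E\beta(k_j)+\mathbb E|k_j-kp_j|\big)\le\frac{C4^j}k\big(\beta(kp_j)+\sqrt{kp_j}\big).\tag{4.3}$$

Set $t_j=k2^{-jq}$. Then $kp_j\le Ct_j$ and $4^j=(k/t_j)^{2/q}$. Also $\sqrt t\le C\beta(t)$ for $t\ge1$. Using (4.2) when $t_j<1$ and (4.3) otherwise, we obtain

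$$\mathbb E\Delta_k(B)\le Ck^{2/q-1}\Big(\sum_{t_j<1}t_j^{1-2/q}+\sum_{1\le t_j\le k}t_j^{1-2/q}\rho_n(t_j)\Big).$$

The first sum is bounded because $q>2$. The terms of the second sum are $t_j^{2/q_n-2/q}$, multiplied by $\sqrt{\log(1+t_j)}$ when $n=3$. If $q<q_n$, this sum is bounded. If $q>q_n$, it is at most a constant times its term at $t_0=k$. If $q=q_n$, it has at most $C\log(1+k)$ terms, none larger than the term at $t_0$. This proves (4.1). $\square$

**Remark 4.4.** In a generalized Nash game, $S(x)$ is a product of the players' strategy sets. Suppose that each factor lies in a space of dimension at most $d$, and that $G$ is block diagonal accordingly. Then $\varphi$ is a sum of functions of the form (3.1), and each of their families can be embedded in $\mathbb R^d$. Applying the proof to each summand replaces $\rho_n,q_n$ in (4.1) by $\rho_d,q_d$. The exponent is thus independent of the number of players.

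**Remark 4.5.** If $S(x)=S+m(x)$ with $m$ locally Lipschitz, then $D(x)=a(x)-TS$ with $a(x)=T(x-m(x))$. In this case (3.1) gives

$$g_{x,x'}(u)=\big\langle u-\pi(x,u),\,(a(x')-a(x))/\delta\big\rangle+O(\delta).$$

The main term is Lipschitz in finitely many bounded parameters, so $\log\mathcal N(\varepsilon)\le C\log(2/\varepsilon)$. This structure survives the scaling above. Hence (4.1) holds in every dimension with $k^{-1/2}$ and $4$ in place of $\rho_n(k)$ and $q_n$.

## 5. Convergence of Solutions and Stationary Points

For optimal solutions, the usual consequence of locally uniform convergence applies.

**Theorem 5.1.** *Under (A1) and (A2), almost surely every accumulation point of a sequence of optimal solutions $x^k$ of (2.3) solves (2.2).*

*Proof.* Suppose that $x^k\to x^*$ along a subsequence. Then $x^*\in X$. For each $y\in X$, Theorem 4.1 gives $\Theta(x^*)=\lim\Theta_k(x^k)\le\lim\Theta_k(y)=\Theta(y)$. $\square$

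For $\phi:X\to\mathbb R$, let $\partial_X\phi$ be the limiting subdifferential [19, Definition 8.3] of the function equal to $\phi$ on $X$ and to $+\infty$ elsewhere.

**Definition 5.2.** For $x\in X$, put

$$r(x)=\operatorname{dist}(0,\partial_X\Theta(x)),\qquad r_k(x)=\operatorname{dist}(0,\partial_X\Theta_k(x)).$$

The point $x$ is *stationary* for (2.2) if $r(x)=0$, and for (2.3) if $r_k(x)=0$.

Every local minimizer is stationary. For a $C^1$ objective and convex $X$, the notion agrees with [4, Definition 5.2].

**Theorem 5.3.** *Assume (A1) and (A2).*

(i) *Almost surely, whenever $x^k\in X$ and $r_k(x^k)\to0$, every accumulation point of $\{x^k\}$ is stationary for (2.2).*

(ii) *For every ball $B$,*

$$|r(x)-r_k(x)|\le\Delta_k(B)\qquad\text{for all }x\in X\cap\operatorname{int}B.\tag{5.1}$$

*In particular, all stationary points of (2.3) in $\operatorname{int}B$ satisfy $r(x)\le\Delta_k(B)$. If $\mathbb E\|F(\cdot,\omega)\|_{1,\gamma}^q<\infty$ on $B$ for some $0<\gamma\le1$ and $q>q_n$, this bound has expectation at most $C\rho_n(k)$. For $2<q\le q_n$, its expectation is bounded as in (4.1).*

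*Proof.* We first prove (5.1), a constrained version of [11, Proposition 5.2]. Let $\phi,\psi$ be locally Lipschitz on $X$, and let $x\in X\cap\operatorname{int}B$. Extend $\phi-\psi$ from $X\cap B$ to a function $\zeta$ on $\mathbb R^n$ with the same Lipschitz constant. The sum rule for a lower semicontinuous function and a Lipschitz function [19, Exercise 10.10] gives

$$\partial_X\phi(x)\subseteq\partial_X\psi(x)+\partial\zeta(x).$$

Every element of $\partial\zeta(x)$ has norm at most $[\phi-\psi]_{X\cap B}$. The choice $\phi=0$ shows that $\partial_X\psi(x)$ is nonempty. Taking $(\phi,\psi)=(\Theta,\Theta_k)$ and then $(\Theta_k,\Theta)$ proves (5.1). Theorem 4.3 gives the rest of (ii).

For (i), suppose that $x^k\to x^*$ along a subsequence. By (5.1) and Theorem 4.1, $r(x^k)\to0$ along it. Since $X$ is closed and $\Theta$ is continuous on $X$, the graph of $\partial_X\Theta$ is closed [19, Proposition 8.7]. Thus $r(x^*)=0$. $\square$

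**Remark 5.4.** The class (1.2) satisfies (A1) by Proposition 3.1(i). For this class, (A2) is the condition $\mathbb E(\|M\|^2+\|Q\|^2)<\infty$. So Theorems 5.1 and 5.3(i) contain [4, Theorems 5.1 and 5.3].

For (1.2), even this moment condition can be removed. Combining weak convexity with epi-convergence is standard. The additional observation is that the weak convexity modulus is automatically integrable.

**Theorem 5.5.** *Let $S$ and $F$ have the form (1.2), and assume only that $\Theta$ is finite on $X$. Almost surely, every accumulation point of a sequence of stationary points $x^k$ of (2.3) is stationary for (2.2).*

*Proof.* Put $A=I-N$. The set $X=\{x:Ax\in S\}$ is closed and convex. Let $V$ be the subspace parallel to its affine hull. If $x$ is in the relative interior of $X$ and $v\in V$ is small, then $x\pm Av=A(x\pm v)+Nx\in S(x)$. Hence

$$|\langle F(x,\omega),Av\rangle|\le f_\alpha(x,\omega)+\tfrac\alpha2\|Av\|_G^2.$$

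The left side is therefore integrable. Taking differences in $x$ and rescaling shows that $\langle M(\omega)v',Av\rangle$ is integrable for all $v,v'\in V$. Consequently so is

$$\kappa(\omega)=\max_{v\in V,\ \|v\|\le1}\big|\langle M(\omega)v,Av\rangle-\tfrac\alpha2\|Av\|_G^2\big|.$$

Since

$$f_\alpha(x,\omega)=\max_{z\in S}\big\{\langle M(\omega)x+Q(\omega),Ax-z\rangle-\tfrac\alpha2\|Ax-z\|_G^2\big\},$$

the function $f_\alpha(\cdot,\omega)+\kappa(\omega)\|\cdot\|^2$ is convex on $X$. With $\kappa_k=k^{-1}\sum_i\kappa(\omega_i)$, stationarity of $x^k$ implies

$$\Theta_k(y)\ge\Theta_k(x^k)-\kappa_k\|y-x^k\|^2\qquad(y\in X).\tag{5.2}$$

Almost surely $\kappa_k\to\mathbb E\kappa$. Moreover, averages of independent copies of a nonnegative random lower semicontinuous function epi-converge almost surely to its expectation [20]. Thus $\liminf\Theta_k(x^k)\ge\Theta(x^*)$ along any subsequence with $x^k\to x^*$. Also, each $y\in X$ is a limit of points $y^k\in X$ with $\Theta_k(y^k)\to\Theta(y)$. Inserting $y^k$ in (5.2) gives

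$$\Theta(y)\ge\Theta(x^*)-(\mathbb E\kappa)\|y-x^*\|^2\qquad(y\in X).$$

Hence $0\in\partial_X\Theta(x^*)$. $\square$

## 6. Sharpness of the Convergence Results

In this section $\alpha=1$, $G=I$, and $e_1$ is the first coordinate vector. Two lower bounds are elementary. For both, take $S(x)\equiv\mathbb R^n$, so that $f_\alpha=\frac12\|F\|^2$.

First let $F=x\pm e_1$ with equally likely signs. The SAA minimizer $x^k$ is a sample mean, and $\mathbb Er(x^k)=\mathbb E\|x^k\|\ge ck^{-1/2}$. So $\rho_n$ cannot be improved for $n\le2$.

Next fix $k\ge2$. Let $F=k^{1/q}(x-e_1)$ with probability $1/k$, and $F=x$ otherwise. The moment in Theorem 4.3 is bounded independently of $k$. With probability $(1-1/k)^k\ge1/4$, the SAA minimizer is $0$, while $r(0)=k^{2/q-1}$. So the last bound in (4.1) is optimal as a bound uniform over distributions.

For the remaining results we perturb the unit ball in countably many small regions. Placing different test functions in disjoint regions is an idea used in [10]. Here the test functions must be realized by convex sets with controlled projections.

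Let $n\ge2$, and let $\mathbb B$ and $\mathbb S$ be the unit ball and unit sphere. Let $\xi$ be uniform on $[-1/n,1/n]^{n-1}$. With an independent fair sign, put

$$\theta=\big(\xi,\pm\sqrt{1-\|\xi\|^2}\big),\qquad F(x,\theta)=x-2\theta.\tag{6.1}$$

The law $\mu$ of $\theta$ is atomless and has mean zero. Write $\mu_k$ for the empirical measure and $\bar\theta_k$ for the sample mean.

**Lemma 6.1.** *Let $a_1,a_2,\dots$ be distinct points with $0<\|a_j\|\le1/8$, none of which is a limit of the others. Let $h_j\in C^\infty(\mathbb S)$ satisfy $\int h_j\,d\mu=0$, and let $\Lambda_j$ be the Lipschitz constant of $H_j(p)=\|p\|h_j(p/\|p\|)$. There are numbers $\bar\varepsilon_j>0$ such that, for any choice $0<\varepsilon_j\le\bar\varepsilon_j$, some mapping $S$ with compact convex values has the following properties.*

(i) *$X=\mathbb B$. For all $x,x',v\in\mathbb R^n$ and $\delta=\|x-x'\|$, the Hausdorff distance between $S(x)$ and $S(x')$ is at most $4\delta\sup_j\sup_{\mathbb S}|h_j|$, and*

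$$\|\mathrm{Proj}_{S(x),I}(v)-\mathrm{Proj}_{S(x'),I}(v)\|\le2\sup_j\Lambda_j\min\{2\delta,\varepsilon_j\}.$$

(ii) *For the mapping (6.1), $\Theta$ is $C^1$ and $r(x)\ge\|x\|/2$ on $X$. Its only stationary point is $0$.*

(iii) *If $\int h_j\,d\mu_k>\|a_j\|+2\|\bar\theta_k\|$, then (2.3) has a local minimizer $x$ with $\|x-a_j\|\le\|a_j\|/2$.*

*Proof.* Choose $\bar\varepsilon_j$ so that

$$\bar\varepsilon_j\le\tfrac12\|a_j\|,\quad\bar\varepsilon_j\le\tfrac13\inf_{i\ne j}\|a_i-a_j\|,\quad\bar\varepsilon_j\Lambda_j\le\tfrac12,\quad 8\bar\varepsilon_j\Lambda_j^2\le2^{-j}\|a_j\|,$$

and so that $p\mapsto\|p\|-tH_j(p)$ is convex for $0\le t\le\bar\varepsilon_j$. The last requirement can be met. At a unit vector $p$, the Hessian annihilates $p$ and equals $I-t\nabla^2H_j(p)$ on $p^\perp$. For small $t$ this gives convexity on lines missing the origin, and continuity gives it on all lines.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ supported in $\operatorname{int}\mathbb B$, with $\chi(0)=1$ and $\|\nabla\chi\|\le2$. Put $b_j(x)=\varepsilon_j\chi((x-a_j)/\varepsilon_j)$. These functions are supported in the disjoint balls $B_j=a_j+\varepsilon_j\mathbb B$. Let $S(x)$ be the compact convex set with support function

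$$\sigma_x(p)=\|p\|-\sum_jb_j(x)H_j(p).$$

(i) We have $S(x)\supseteq\frac12\mathbb B\supseteq B_j$ for all $x$ and $j$, and $S(x)=\mathbb B$ outside $\bigcup_jB_j$. Hence $X=\mathbb B$. At most two of the differences $b_j(x)-b_j(x')$ are nonzero, and each has absolute value at most $\min\{2\delta,\varepsilon_j\}$. This proves the Hausdorff estimate.

By Moreau's decomposition,

$$\tfrac12\|v\|^2-\tfrac12\operatorname{dist}(v,S(x))^2=\min_p\big\{\sigma_x(p)+\tfrac12\|v-p\|^2\big\},\tag{6.2}$$

with minimizer $v-\mathrm{Proj}_{S(x),I}(v)$. If two 1-strongly convex functions differ by a $\Lambda$-Lipschitz function, their minimizers are at distance at most $\Lambda$. This proves the projection estimate.

(ii) For $0\le t\le\varepsilon_j$, define

$$\psi_j(t,\theta)=\min_p\big\{\|p\|-tH_j(p)+\tfrac12\|2\theta-p\|^2\big\}-\tfrac32.$$

The minimizer $p_t$ is $\Lambda_j$-Lipschitz in $t$, and $p_0=\theta$. Comparing minimizers at different values of $t$ gives

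$$\psi_j(0,\theta)=0,\qquad\psi_j(t,\theta)\le-th_j(\theta),\qquad\partial_t\psi_j(t,\theta)=-H_j(p_t).\tag{6.3}$$

Since $\mathbb EH_j(\theta)=0$, it follows that $|\partial_t\mathbb E\psi_j(t,\theta)|\le\varepsilon_j\Lambda_j^2$.

Completing the square in (2.1) gives $f_\alpha(x,\theta)=\frac12\|x-2\theta\|^2-\frac12\operatorname{dist}(2\theta,S(x))^2$. By (6.2),

$$f_\alpha(x,\theta)=\tfrac12\|x\|^2-2\langle x,\theta\rangle+\tfrac32+\sum_j\psi_j(b_j(x),\theta).\tag{6.4}$$

The function $x\mapsto\mathbb E\psi_j(b_j(x),\theta)$ is $C^1$ and supported in $B_j$. Its gradient has norm at most $2\varepsilon_j\Lambda_j^2\le2^{-j}\|a_j\|/4$. The series of these functions therefore converges in $C^1$. Since $\|x\|\ge\|a_j\|/2$ on $B_j$, we get $\|\nabla\Theta(x)-x\|\le\|x\|/2$ everywhere.

Every normal vector $\nu$ to $\mathbb B$ at $x$ satisfies $\langle\nu,x\rangle\ge0$. Thus $\langle\nabla\Theta(x)+\nu,x\rangle\ge\|x\|^2/2$, which proves (ii).

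(iii) For $y$ on the boundary of $B_j$, the sum in (6.4) vanishes. By (6.3) and convexity of the quadratic part,

$$\Theta_k(a_j)-\Theta_k(y)\le\varepsilon_j\Big(\|a_j\|+2\|\bar\theta_k\|-\int h_j\,d\mu_k\Big)<0.$$

So $\Theta_k$ attains its minimum over $B_j$ at an interior point. $\square$

**Theorem 6.2.** *Let $n\ge3$ and $L>0$, and let $F$ be given by (6.1). There are $c>0$ and a mapping $S$, independent of $k$, such that $X=\mathbb B$ and*

$$\|\mathrm{Proj}_{S(x),I}(v)-\mathrm{Proj}_{S(x'),I}(v)\|\le L\|x-x'\|\qquad(x,x',v\in\mathbb R^n).$$

*The only stationary point of (2.2) is $0$. With probability tending to one, (2.3) has a local minimizer $x^k$ satisfying*

$$r(x^k)\ge\tfrac12\|x^k\|\ge c\rho_n(k).$$

*Proof.* Let $\eta=L/12$. Choose smooth 1-Lipschitz functions $\phi_i$ that are uniformly dense among the 1-Lipschitz functions on $\mathbb S$. Apply Lemma 6.1 to an enumeration of

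$$a_{m,i}=2^{-m}(1+2^{-i})e_1,\qquad h_{m,i}=\eta\Big(\phi_i-\int\phi_i\,d\mu\Big)\qquad(m\ge4,\ i\ge1).$$

Here $|h_{m,i}|\le2\eta$ and $\Lambda_{m,i}\le3\eta$, so the projection bound holds. For every $m$,

$$\sup_i\int h_{m,i}\,d\mu_k=\eta W(\mu_k,\mu).$$

The map $\theta\mapsto\xi$ is 1-Lipschitz, so Lemma 2.3 gives $\mathbb EW(\mu_k,\mu)\ge c_0\rho_n(k)$ for some $c_0>0$. By Lemma 2.2, the variance of $W(\mu_k,\mu)$ is at most $C/k$. Also $\mathbb E\|\bar\theta_k\|^2=1/k$. Since $\sqrt k\,\rho_n(k)\to\infty$, Chebyshev's inequality shows that, with probability tending to one,

$$\eta W(\mu_k,\mu)-2\|\bar\theta_k\|>\tau_k:=\tfrac12\eta c_0\rho_n(k).$$

For large $k$, choose $m\ge4$ with $\tau_k/4<2^{-m}\le\tau_k/2$. Then $\tau_k/4<\|a_{m,i}\|<\tau_k$ for every $i$. On the above event, Lemma 6.1(iii) applies for some $i$ and gives a local minimizer of norm at least $\tau_k/8$. Lemma 6.1(ii) gives the bound on $r$. $\square$

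**Theorem 6.3.** *Let $n\ge2$, and let $F$ be given by (6.1). Let $\varpi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varpi(t)/t\to\infty$ as $t\downarrow0$. There is a mapping $S$, Lipschitz in the Hausdorff distance, such that $X=\mathbb B$ and*

$$\|\mathrm{Proj}_{S(x),I}(v)-\mathrm{Proj}_{S(x'),I}(v)\|\le\varpi(\|x-x'\|)\qquad(x,x',v\in\mathbb R^n).$$

*Almost surely, (2.3) has local minimizers $x^k$, for all large $k$, none of whose accumulation points is stationary for (2.2).*

*Proof.* Choose smooth $\phi_j:\mathbb S\to[0,1]$ that are uniformly dense among the continuous functions with values in $[0,1]$. Apply Lemma 6.1 with

$$a_j=\tfrac1{16}(1+2^{-j})e_1,\qquad h_j=\phi_j-\int\phi_j\,d\mu.$$

Take $\varepsilon_j\le\bar\varepsilon_j$ so small that $\varpi(t)\ge4\Lambda_jt$ on $(0,\varepsilon_j]$. Since $\varpi$ is nondecreasing and $|h_j|\le1$, Lemma 6.1(i) gives both continuity assertions.

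Because $\mu$ is atomless, $\sup_j\int h_j\,d\mu_k=1$ for every sample. Almost surely $\bar\theta_k\to0$. So for all large $k$, Lemma 6.1(iii) supplies a local minimizer with $\|x^k\|\ge1/32$. Every accumulation point $x^*$ then satisfies $r(x^*)\ge1/64$. $\square$

**Remark 6.4.** For (6.1), the problem in scenario $\theta$ is the equation $x=\mathrm{Proj}_{S(x),I}(2\theta)$. When $L<1$ in Theorem 6.2, its right side is a contraction. The rate (1.3) is therefore attained with bounded noise, an affine strongly monotone mapping, and a unique solution in every scenario. The examples use infinitely many perturbations and are not semialgebraic, in agreement with the rate $k^{-1/2}$ of [11] for uniformly definable data.
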